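\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\title{Locally Optimal Policies for Collaborative Multi-Agent Reinforcement Learning with Sample Complexity Independent of the Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how many episodes a team of $n$ agents needs to find a joint policy that no simultaneous change of parameters of length at most $D$ can improve by more than $\epsilon$. A decentralized method, called Sketched Team Ascent (STA), is proposed. For analytic policy classes and every fixed radius $D$, it reaches this goal with a number of episodes that is polynomial in $1/\epsilon$ and does not depend, even logarithmically, on the numbers of agents, parameters, states and actions. No structure is assumed on the transitions or on the bounded rewards. The guarantee is global within the ball, so it covers coordinated deviations of any number of agents and implies first and second order stationarity. Lower bounds show that an exponential dependence on $D^2$ is unavoidable, and that solving a single trust region problem of radius $D$ around a prescribed policy takes $\Omega(n)$ episodes.
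\end{abstract}

\section{Introduction}

Policy optimization methods in reinforcement learning (RL) improve a parameterized policy by a sequence of bounded moves. In natural policy gradient \cite{kakade} and trust region policy optimization \cite{trpo}, each move approximately maximizes the return over a neighborhood of the current policy. The natural target of such methods is a policy that is best in its own neighborhood. Convergence theory usually certifies only a small gradient, which also occurs at saddle points and on plateaus. The difference matters for teams: when a gain requires several agents to change together, neither the gradient nor any unilateral deviation need reveal it.

Chen, Feng, Gao and Wei \cite{chen} proved that a decentralized natural policy gradient method reaches an $\epsilon$-stationary point in $\mathcal{O}(n^{-1}\epsilon^{-3})$ iterations. The constants in this bound refer to the joint policy. When every agent has its own block of parameters, they outgrow the factor $n^{-1}$. For example, their bound on the squared gradient contains the cube of a condition number $\kappa_F=G/\mu_F$, where $G$ bounds the squared score and $\mu_F$ bounds the Fisher matrix from below. Taking the trace of that matrix shows that $\kappa_F\ge n$. Growth with $n$ is commonly attributed to credit assignment, since all agents must learn from one return that all of them influence \cite{kuba,yangliu}. We show that this growth can be removed while the guarantee is strengthened from stationarity to optimality in a ball.

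\subsection{Collaborative multi-agent reinforcement learning}

We use the collaborative model of \cite{chen,zhang18}. There are a finite state space, finite action spaces $\mathcal{A}_1,\dots,\mathcal{A}_n$, a horizon $H$ and a discount factor $\gamma\in[0,1]$. The initial distribution, the transition kernel and the local rewards $r_i(s,a,s')\in[-1,1]$ are unknown, and the last two may depend arbitrarily on the joint action. Agent $i$ has a known policy class with parameter $\theta_i\in\R^{d_i}$, and the joint policy is
\[
\pi_\theta(a|s)=\prod_{i=1}^n\pi_{\theta_i}(a_i|s),\qquad \theta=(\theta_1,\dots,\theta_n)\in\R^d .
\]
Let $p(\cdot|\theta)$ be the law of an episode $\tau=(s^0,a^0,\dots,s^H)$. The team return and the team value are
\[
R(\tau)=\frac1n\sum_{i=1}^n\sum_{h=0}^{H-1}\gamma^h r_i(s^h,a^h,s^{h+1}),\qquad V(\theta)=\E_{\tau\sim p(\cdot|\theta)}R(\tau),
\]
so that $|R|\le\bar R:=\sum_{h<H}\gamma^h$. We call $\theta$ a \emph{$(D,\epsilon)$-local maximum} if
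\begin{equation}\label{eq:locmax}
V(\theta+u)\le V(\theta)+\epsilon\bar R\qquad\text{for all }u\in\R^d\text{ with }\|u\|\le D .
\end{equation}
The radius $D$ stays fixed as $\epsilon\to0$. For every $k\le n$, condition \eqref{eq:locmax} covers every coalition of $k$ agents whose members each move by up to $D/\sqrt{k}$.

\subsection{Decentralized optimization setup}

The agents act in one common environment and communicate along a spanning tree of a connected graph. Each agent knows only its own policy class and parameter, and observes the states, its own actions and its own rewards. Before an episode the root broadcasts a string of random signs. After the episode the local returns are averaged along the tree. Parameters and gradients are never sent. During training an agent may use an exploration policy outside its class, but the output is a parameter $\theta\in\R^d$. Sample complexity means the total number of episodes.

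\subsection{Main contributions and outline of this paper}

\begin{itemize}
\item We prove that for every fixed $D$, STA finds a $(D,\epsilon)$-local maximum from $\mathrm{poly}(1/\epsilon)$ episodes (Theorem~\ref{thm:main}). The polynomial depends only on $D$, on $H$ and on the smoothness of a single agent's policy.
\item We bound the Frobenius norm of every derivative tensor of $V$ independently of $n$ (Lemma~\ref{lem:frob}). This extends to all orders the orthogonality behind the block diagonal Fisher matrix of \cite[Lemma 2.1]{chen}. We deduce that maximization over a ball reduces to a problem in $\mathrm{poly}(1/\epsilon)$ binary variables whose objective can be learned uniformly (Lemma~\ref{lem:ascent}).
\item We prove that $e^{\Omega(D^2)}$ episodes are necessary, and that one trust region step from a prescribed policy needs $\Omega(n)$ episodes (Theorem~\ref{thm:lower}). For large teams, an approximate fixed point of the exact trust region iteration is therefore cheaper to find than one of its steps.
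\end{itemize}

Section~\ref{sec:alg} describes STA, states the results and discusses related work. Section~\ref{sec:main} derives the results from a few lemmas, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes.

We write $\|\cdot\|$ for Euclidean and Hilbert norms, and $\|\cdot\|_F$ for the Euclidean norm of the entries of a tensor. The $k$-th Taylor coefficient of $f$ is $J_kf=\nabla^kf/k!$. The letter $Z$ denotes a standard Gaussian vector, $\|f\|_{L^p}=(\E|f(Z)|^p)^{1/p}$, and $f_\sigma(\theta)=\E f(\theta+\sigma Z)$. The $k$-th Hermite tensor is $\He_k(z)=\E(z+\sqrt{-1}Z)^{\otimes k}$.

\section{STA and convergence results}\label{sec:alg}

STA is given in Algorithm~\ref{alg}. It is stated in units where $\bar R=1$ and $\lambda=1$, with $\lambda$ the smoothness constant in Assumption~\ref{ass} below. These units are obtained by dividing the rewards by $\bar R$ and multiplying $\theta$ and $D$ by $\lambda$. The parameters are
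\begin{equation}\label{eq:par}
\begin{gathered}
\delta=\epsilon/20,\qquad T=\lceil 2/\delta\rceil,\qquad \rho=4D,\qquad\bar\rho=\max\{1,\rho\},\qquad q=\lceil e^{4\rho}(4\rho+\log(2/\delta))\rceil,\\
\Gamma=(320\bar\rho^2)^q,\qquad m=\lceil\Gamma^2\delta^{-6}\rceil,\qquad \eta=2D/\sqrt m,\qquad\sigma_t=\eta\sqrt{T-t},\\
Q=16\bar\rho q,\qquad b=1/(24\sqrt Q),\qquad B=\lceil4\Gamma^2\delta^{-2}\rceil .
\end{gathered}
\end{equation}
None of them involves $n$ or $d$. The procedure Probe and the kernel $K$ are defined in Section~\ref{sec:probe}.

\begin{algorithm}[ht]
\caption{Sketched Team Ascent (STA)}\label{alg}
\begin{algorithmic}
\State Input: initial parameter $\theta^0$, radius $D$, accuracy $\epsilon$.
\For{$t=0,\dots,T-1$}
\State Sketch: agent $i$ privately draws $\Xi_i\in\R^{d_i\times m}$ with independent $N(0,1)$ entries.
\State Probing: run $16m+1$ groups of $B$ episodes. Independently for each episode,
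\State \qquad the team draws $x'$ uniformly from $\{\pm1\}^m$,
\State \qquad agent $i$ draws $\vartheta_i\sim N(\theta_i^t,\sigma_t^2I)$ and plays $\mathrm{Probe}(\vartheta_i,\Xi_ix'/\sqrt m)$,
\State \qquad the team return $y$ is recorded.
\State Model: for $x\in\{\pm1\}^m$, let $\widehat M(x)$ be the median of the group averages of $yK(x,x')$.
\State Let $x^t$ maximize $\widehat M$, and let $\bar y$ be the average of all returns in this round.
\If{$\widehat M(x^t)\le\bar y+6\delta$}
\State Stop and output $\theta_{\out}\sim N(\theta^t,\sigma_t^2I)$.
\EndIf
\State Parameter update: $\theta_i^{t+1}=\theta_i^t+\eta\,\Xi_ix^t/\sqrt m$.
\EndFor
\State Output: $\theta_{\out}=\theta^T$ if the loop has not stopped.
\end{algorithmic}
\end{algorithm}

\subsection{Three pillars in the STA algorithm}

\subsubsection{Pillar I: Polynomial models of the team value}

The tensor $\nabla^kV$ has $d^k$ entries, but they are all correlations of one bounded return with the agents' independent choices. This limits their total size.

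\begin{lemma}\label{lem:frob}
Under Assumption~\ref{ass}, $\|J_kV(\theta)\|_F\le\bar R\lambda^k$ for all $k\ge0$ and $\theta\in\R^d$.
\end{lemma}

Let $\cF$ be the class of smooth $f:\R^d\to\R$ with $\|J_kf(\theta)\|_F\le1$ for all $k\ge0$ and all $\theta$. In normalized units it contains $V$, and hence every $V_\sigma$. The Taylor series of $f\in\cF$ may diverge beyond radius one. A classical summation method repairs this.

\begin{lemma}\label{lem:sum}
There are explicit weights $c_0,\dots,c_q\in[0,1]$, depending only on $\rho$ and $q$, such that
\[
\cT f(\theta;u):=\sum_{k=0}^qc_k\ip{J_kf(\theta)}{u^{\otimes k}}
\]
satisfies $|f(\theta+u)-\cT f(\theta;u)|\le\delta$ for all $f\in\cF$, $\theta\in\R^d$ and $\|u\|\le\rho$.
\end{lemma}

\subsubsection{Pillar II: Sketched steps}

Stack the matrices $\Xi_i$ into $\Xi\in\R^{d\times m}$ and put $Z_x=\Xi x/\sqrt m$. Each $Z_x$ is a standard Gaussian vector. For any given $u$ with $\|u\|\le D$, a suitable choice of $x$ makes $\eta Z_x$ nearly equal in law to $u+\eta Z$. The noise $\eta Z$ is much longer than $u$ when $d$ is large, and it cannot be ignored. STA accounts for it by starting from a slightly randomized parameter and removing variance $\eta^2$ from that randomization in each round. Since $\sigma_t^2=\sigma_{t+1}^2+\eta^2$,
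\begin{equation}\label{eq:heat}
\E V_{\sigma_{t+1}}(\theta+u+\eta Z)=V_{\sigma_t}(\theta+u).
\end{equation}
Thus the team only has to select $m$ signs, and it never identifies $u$.

\subsubsection{Pillar III: Probing policies}\label{sec:probe}

There are too many sign vectors to test one by one. A model of degree $q\approx\log(1/\epsilon)$ in $m$ signs also has superpolynomially many coefficients. We therefore use exploration policies that preserve the value on average over their seed, but expose its $k$-th Taylor coefficient at the scale $b^k$ in place of the much smaller $\eta^k$.

Fix an agent $i$, a parameter $\vartheta\in\R^{d_i}$ and a state $s$. For $a\in\mathcal{A}_i$ and $z\in\R^{d_i}$ define
\begin{equation}\label{eq:g}
g_a(z)=\sum_{k=1}^q(b\sqrt H)^k\ip{\frac{J_k\pi_\vartheta(a|s)}{\pi_\vartheta(a|s)}}{\He_k(z)},
\end{equation}
where derivatives are taken in $\vartheta$. Let $g_a^{\rm cl}$ be $g_a$ clipped to $[-1/4,1/4]$, and center it twice:
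\[
\bar g_a=g^{\rm cl}_a-\E g^{\rm cl}_a(Z),\qquad \tilde g_a=\bar g_a-\sum_{a'}\pi_\vartheta(a'|s)\bar g_{a'} .
\]
Then $|\tilde g_a|\le1$, $\E\tilde g_a(Z)=0$ and $\sum_a\pi_\vartheta(a|s)\tilde g_a=0$. The last two identities also hold for $g_a$.

In $\mathrm{Probe}(\vartheta,z)$, the agent draws independent $\omega^0,\dots,\omega^{H-1}\sim N(0,I_{d_i})$ with average $\bar\omega$, and sets $z^h=z/\sqrt H+\omega^h-\bar\omega$. At step $h$, in state $s$, it plays $a$ with probability
\[
\pi_\vartheta(a|s)\big(1+\tilde g_a(z^h)\big).
\]
The kernel that converts the observed returns back to the scale $\eta$ is
\[
K(x,x')=\sum_{I\subseteq\{1,\dots,m\},\ |I|\le q}c_{|I|}(\eta/b)^{|I|}\prod_{l\in I}x_lx'_l .
\]

\subsection{Theoretical results}

Our only assumption concerns each agent's policy separately.

\begin{assumption}\label{ass}
There is $\Lambda>0$ such that $\|\nabla^k_{\theta_i}\log\pi_{\theta_i}(a|s)\|_F\le(k-1)!\,\Lambda^k$ for all $k\ge1$ and all $i,\theta_i,s,a$. We set $\lambda=\Lambda\sqrt{2H}$.
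\end{assumption}

\begin{remark}
The cases $k=1,2$ are per-agent versions of the usual bounds on the score and its derivative \cite[Assumption 2.3]{chen}. If the bounds hold only in operator norm, the assumption holds with $\Lambda\max_i\sqrt{d_i}$. Log-linear softmax policies with features of norm at most one, including tabular softmax policies, satisfy it with $\Lambda=2$ in every dimension. Indeed, the score has norm at most $2$, and for $k\ge2$ the derivative is minus a cumulant tensor of the features. This is a signed sum of products of moment tensors, each of Frobenius norm at most one, indexed by the at most $(k-1)!\,2^k$ cyclically ordered partitions of $k$ elements. We assume no lower bound on the Fisher matrix and no bound on importance weights.
\end{remark}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $D>0$, $\epsilon\in(0,1)$ and $\theta^0\in\R^d$. Algorithm~\ref{alg} uses at most
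\[
(2/\epsilon)^{\exp(C(1+\lambda D))}
\]
episodes, where $C$ is an absolute constant. With probability at least $1-\epsilon$, its output is a $(D,\epsilon)$-local maximum of $V$ and satisfies
\begin{equation}\label{eq:value}
V(\theta_{\out})\ge\max_{\|u\|\le D}V_{\sigma}(\theta^0+u)-\epsilon\bar R,\qquad\text{where }\sigma=\sigma_0/\lambda\le\epsilon/\lambda .
\end{equation}
Moreover, $\E\|\theta_{\out}-\theta^0\|\le\epsilon\sqrt d/\lambda+120D/\epsilon$.
\end{theorem}

\begin{remark}
Local maximality holds for the unsmoothed value $V$. Smoothing enters only through the benchmark in \eqref{eq:value}. By the last bound, a typical coordinate moves by $\mathcal{O}(\epsilon/\lambda)$ when $d$ is large, so the result does not come from saturating all the policies. Since the size of the state space plays no role, partial observation and memory are covered by enlarging the state.
\end{remark}

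\begin{corollary}\label{cor}
Take $D=1/\lambda$. With $(2/\epsilon)^{\mathcal{O}(1)}$ episodes, where the exponent is absolute, and with probability at least $1-\epsilon$,
\[
\|\nabla V(\theta_{\out})\|\le2\lambda\bar R\sqrt\epsilon\qquad\text{and}\qquad\nabla^2V(\theta_{\out})\preceq4\lambda^2\bar R\sqrt\epsilon\,I .
\]
\end{corollary}

The lower bounds hold even for centralized learners that choose joint actions freely.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,D_0>0$ and a one-parameter policy class on four actions, satisfying Assumption~\ref{ass} and having Fisher information at least $1/4$, such that the following holds for all $D\ge D_0$ and $n\ge D^2$. Consider games with one state and $H=1$ in which all agents use this class, and a learner that uses at most $N$ episodes.
\begin{enumerate}
\item[(a)] If in every game it outputs a $(D,1/2)$-local maximum with probability at least $1/2$, then $N\ge e^{cD^2}$.
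\item[(b)] If in every game it outputs, with probability at least $1/2$, a parameter $\theta$ with $\|\theta\|\le D$ and $V(\theta)\ge\max_{\|u\|\le D}V(u)-1/2$, then $N\ge cn$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} is a statement about samples. Its polynomial has large degree, and its dependence on $D$ is doubly exponential, against the single exponential of Theorem~\ref{thm:lower}. Each agent is assumed to evaluate the Gaussian integrals in Probe exactly, and maximizing $\widehat M$ enumerates $2^m$ points, a number independent of $n$ but exponential in $\mathrm{poly}(1/\epsilon)$. The theorem is informative when a move of bounded length can change the value appreciably, as in the threshold games used for Theorem~\ref{thm:lower}. If every block of $\nabla V$ is uniformly $\mathcal{O}(1/n)$, then \eqref{eq:locmax} holds everywhere for large $n$.
\end{remark}

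\subsection{Related work}

\paragraph{Single-agent policy gradient.} Variance reduction reaches a gradient of norm $\epsilon$ with $\mathcal{O}(\epsilon^{-3})$ trajectories, which is optimal in a black-box feedback model \cite{paczolay}. Reusing trajectories improves the exponent through a covering argument over the parameter space \cite{montenegro}. Second order stationarity is studied in \cite{zhang20}. These guarantees concern derivatives at one point and do not imply \eqref{eq:locmax} for a fixed radius. For general smooth functions, already fourth order local optimality is NP-hard \cite{anandkumar}.

\paragraph{Multi-agent policy gradient.} Kuba et al.\ \cite{kuba} quantify how the other agents inflate the variance of gradient estimates. The sample bounds for Nash equilibria of Markov potential games in \cite{leonardos,ding} are polynomial in $n$. The closest results without dependence on $n$ are those of Cen, Chen and Chi \cite{cen} and of Yang and Liu \cite{yangliu}. The former bounds the number of iterations needed to reach a Nash equilibrium of a one-shot identical-interest game, given exact marginal payoffs. The latter bounds the number of samples, given gradient domination and an analytical model that supplies a direction of improvement. Optimality against small coalitions is known as $k$-optimality in distributed constraint optimization \cite{pearce}. We know of no earlier sample bound for \eqref{eq:locmax} that is polynomial in $1/\epsilon$ and free of $n$.

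\paragraph{Zeroth-order optimization and dimension reduction.} The standard bounds for Gaussian random search grow with the dimension \cite{nesterov}, unless the Hessian has small effective rank \cite{malladi} or the function depends on few directions \cite{wang}. Neither holds for team values in general. Several of our tools have known origins. The substitution $\Xi x/\|x\|$ is the dimension reduction of Ghazi, Kamath and Raghavendra \cite{ghazi}, who use it to preserve correlations, whereas we need to preserve a maximum. Identity \eqref{eq:heat} is the martingale property of the heat flow, familiar from stochastic localization \cite{eldan}. Learning through low Fourier levels goes back to \cite{lmn}, and the median of means to \cite{nemirovski}. Lemma~\ref{lem:sum} is analytic continuation by conformal mapping; see \cite{trefethen} for the cost of continuation along a strip.

\section{Proof of main results}\label{sec:main}

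Except in Section~\ref{sec:lower}, we work in normalized units, so $\bar R=1$ and $\Lambda=1/\sqrt{2H}$. We use the following standard Gaussian facts \cite{odonnell,ledoux}.
\begin{enumerate}
\item[(G1)] Every $f\in L^2$ is the orthogonal sum of its Hermite components $\Pi_kf=\ip{A_k}{\He_k}$, where the symmetric tensors $A_k$ are determined by $\E f(Z+v)=\sum_k\ip{A_k}{v^{\otimes k}}$. One has $\|\Pi_kf\|_{L^2}^2=k!\|A_k\|_F^2$, and $\E\|\nabla^l\Pi_kf(Z)\|_F^2=\frac{k!}{(k-l)!}\|\Pi_kf\|_{L^2}^2$ for $l\le k$.
\item[(G2)] If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\beta I$, then $\E f(Z)f(Z')=\sum_k\beta^k\|\Pi_kf\|_{L^2}^2$.
\item[(G3)] (Poincar\'e inequality) $\operatorname{Var}f(Z)\le\E\|\nabla f(Z)\|^2$.
\item[(G4)] (Concentration) If $\PP(Z\in\mathcal{G})\ge1/2$, then $\PP(\operatorname{dist}(Z,\mathcal{G})>s)\le e^{-s^2/2}$.
\item[(G5)] (Hypercontractivity) $\|\Pi_kf\|_{L^p}\le p^{k/2}\|\Pi_kf\|_{L^2}$ for $p\ge2$.
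\end{enumerate}
A function on $\{\pm1\}^m$ has a Fourier expansion $F(x)=\sum_I\widehat F(I)\prod_{l\in I}x_l$, and $F^{=k}$ denotes the part with $|I|=k$. For $f$ on $\R^d$ we write $f^\Xi(x)=f(Z_x)$.

The parameters \eqref{eq:par} satisfy $\Gamma/\sqrt m\le\delta^3$ and
\begin{equation}\label{eq:ineq}
\kappa:=\eta(q+1)^3\bar\rho^q\le\frac{\delta^3}{80},\qquad
\sum_{k=0}^q\frac{(\eta\sqrt m/b)^k}{\sqrt{k!}}\le\frac{\Gamma}{q+1},\qquad
2\cdot3^{-Q}\Gamma\le\delta^3 .
\end{equation}
The first inequality follows from $\eta\le\bar\rho\delta^3/(2\Gamma)$ and $q+1\le2^q$. For the second, $\eta\sqrt m/b=12\rho\sqrt Q$ and $Q^k/k!\le Q^q/q!\le(16e\bar\rho)^q$, so each term is at most $(80\bar\rho^2)^q$. For the third, $320\bar\rho^23^{-16\bar\rho}\le e^{-3}$ and $q\ge\log(2/\delta)$. Note also that $q\eta\le\kappa\le1$.

Fix a round $t$ and condition on the past, so that $\theta^t$ is fixed. Define
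\[
\phi(z)=V_{\sigma_{t+1}}(\theta^t+\eta z),\qquad\tilde\phi=\sum_{k=0}^qc_k\Pi_k\phi .
\]
Thus $\phi^\Xi(x)$ is the smoothed value after the step with signs $x$. By \eqref{eq:heat} and (G1),
\begin{equation}\label{eq:herm}
\Pi_k\phi=\eta^k\ip{J_kV_{\sigma_t}(\theta^t)}{\He_k},\qquad\|\Pi_k\phi\|_{L^2}\le\sqrt{k!}\,\eta^k .
\end{equation}
The key lemma describes one round.

\begin{lemma}\label{lem:ascent}
With conditional probability at least $1-6\delta^2$, the following all hold:
\[
\text{(a) }\|\widehat M-\phi^\Xi\|_\infty\le4\delta,\qquad
\text{(b) }\max_x\phi^\Xi(x)\ge\max_{\|u\|\le D}V_{\sigma_t}(\theta^t+u)-\delta,\qquad
\text{(c) }|\bar y-V_{\sigma_t}(\theta^t)|\le\delta .
\]
\end{lemma}

It rests on four further lemmas. The first says that the whole landscape around a Gaussian perturbation is close to its mean.

\begin{lemma}\label{lem:pert}
For $f\in\cF$, $\theta\in\R^d$ and $\sigma\ge0$,
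\[
\E\sup_{\|u\|\le\rho}|\cT f(\theta+\sigma Z;u)-\cT f_\sigma(\theta;u)|\le\sigma(q+1)^2\bar\rho^q .
\]
\end{lemma}

The second replaces $\phi$ by a polynomial, with a failure probability small enough for a union bound over all sign vectors.

\begin{lemma}\label{lem:poly}
$\PP(|\phi(Z)-\tilde\phi(Z)|>2\delta)\le e^{-2m}$.
\end{lemma}

The third identifies what the probes measure. For $z=(z_1,\dots,z_n)\in\R^d$, let $\psi(z)$ be the expected return when each agent draws $\vartheta_i\sim N(\theta_i^t,\sigma_t^2I)$ and plays $\mathrm{Probe}(\vartheta_i,z_i)$. Clearly $|\psi|\le1$.

\begin{lemma}\label{lem:probe}
For $0\le k\le q$, $\|\Pi_k\psi-(b/\eta)^k\Pi_k\phi\|_{L^2}\le2\cdot3^{-Q}$.
\end{lemma}

The fourth relates Hermite components to Fourier levels.

\begin{lemma}\label{lem:sketch}
For $f\in L^2$ and $0\le k\le m$,
\[
\E\|(f^\Xi)^{=k}\|_\infty\le\sqrt{\frac{m^k}{k!}}\;\min\Big\{\|f\|_{L^2},\ \|\Pi_kf\|_{L^2}+\frac{k+1}{\sqrt m}\|f-\Pi_kf\|_{L^2}\Big\}.
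\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Since $T\le3/\delta$, the conclusions of Lemma~\ref{lem:ascent} hold in all executed rounds with probability at least $1-18\delta$. Assume that they do, and write
\[
v_t=V_{\sigma_t}(\theta^t),\qquad v_t^\star=\max_{\|u\|\le D}V_{\sigma_t}(\theta^t+u).
\]
By (a) and (b), $\widehat M(x^t)\ge v_t^\star-5\delta$. If round $t$ does not stop, then $v_{t+1}=\phi^\Xi(x^t)\ge\widehat M(x^t)-4\delta$. Hence
\begin{equation}\label{eq:gain}
v_{t+1}>\bar y+2\delta\ge v_t+\delta\qquad\text{and}\qquad v_{t+1}\ge v_t^\star-9\delta .
\end{equation}
Because $|v_t|\le1$ and $T\delta\ge2$, some round $t\le T-1$ stops. In that round
\begin{equation}\label{eq:stop}
v_t^\star\le\widehat M(x^t)+5\delta\le\bar y+11\delta\le v_t+12\delta .
\end{equation}
The output is $\theta^t+\sigma_tZ$ with a fresh $Z$. For $f=V$ and $\sigma=\sigma_t$, the bound in Lemma~\ref{lem:pert} is at most $\sqrt T\kappa\le\delta^2$. Apply Markov's inequality, and then Lemma~\ref{lem:sum} to both $V$ and $V_{\sigma_t}$. With conditional probability at least $1-\delta$,
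\[
|V(\theta_{\out}+u)-V_{\sigma_t}(\theta^t+u)|\le3\delta\qquad\text{for all }\|u\|\le D .
\]
Together with \eqref{eq:stop}, this gives $V(\theta_{\out}+u)\le V(\theta_{\out})+18\delta$ on the ball. Next, $v_t\ge v_0^\star-12\delta$, by \eqref{eq:stop} if $t=0$ and by \eqref{eq:gain} otherwise. So $V(\theta_{\out})\ge v_0^\star-15\delta$, which gives \eqref{eq:value}. The total failure probability is at most $19\delta\le\epsilon$.

The number of episodes is at most $T(16m+1)B\le510\,\Gamma^4\delta^{-9}$, and
\[
\log\Gamma\le e^{4\rho}(4\rho+2)\log(320\bar\rho^2)\log(40/\epsilon).
\]
This is the stated bound, since $\rho=4\lambda D$ in the original units.

Finally, each step has length at most $\eta\|\Xi\|_{\rm op}$, and a Gaussian matrix satisfies $\E\|\Xi\|_{\rm op}\le\sqrt d+\sqrt m$. Since $\sigma_0\le T\eta\le\delta^2$,
\[
\E\|\theta_{\out}-\theta^0\|\le(T\eta+\sigma_0)\sqrt d+2DT\le\epsilon\sqrt d+120D/\epsilon .
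\]
Returning to the original units completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $\theta$ be a $(1,\epsilon)$-local maximum of $V\in\cF$, let $v$ be a unit vector, and let $0<s\le1$. Taylor's theorem gives $\epsilon\ge s\ip{\nabla V(\theta)}{v}-s^2$. Averaging the expansions at $\theta\pm sv$ gives $\epsilon\ge\frac{s^2}{2}\ip{v}{\nabla^2V(\theta)v}-s^4$. Take $s=\epsilon^{1/2}$ in the first inequality and $s=\epsilon^{1/4}$ in the second.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

The action of agent $i$ is a pair of independent signs with means $\frac12\cos\theta_i$ and $\frac12\sin\theta_i$. The log-probabilities are periodic and analytic, so Cauchy's estimates give Assumption~\ref{ass} with an absolute $\Lambda$. The Fisher information is at least $\frac14\sin^2\theta_i+\frac14\cos^2\theta_i=\frac14$.

Let $D\ge200$, and draw $w$ uniformly from $\{\pm1\}^{2n}$. All agents receive reward $1$ if $S:=\ip{w}{a}/\sqrt n\ge D/24$, and $0$ otherwise. Write agent $i$'s pair of entries of $w$ as $\sqrt2(\cos\alpha_i,\sin\alpha_i)$. Under $\pi_\theta$ the mean of $S$ is
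\[
\mu(\theta)=\frac1{\sqrt{2n}}\sum_{i=1}^n\cos(\theta_i-\alpha_i).
\]
By Hoeffding's inequality, each tail of $S-\mu(\theta)$ beyond $s$ has probability at most $e^{-s^2/4}$.

Call $\theta$ \emph{typical} for $w$ if $|\mu(\theta)|\le D/48$ and $\sum_i\sin^2(\theta_i-\alpha_i)\ge n/4$. For fixed $\theta$, the variable $\mu(\theta)$ is a sum of random signs whose squared coefficients add up to $1/4$. The terms $\sin^2(\theta_i-\alpha_i)$ are independent with mean $1/2$. Hence
\begin{equation}\label{eq:typ}
\PP_w(\theta\text{ is not typical})\le2e^{-D^2/1152}+e^{-n/8}.
\end{equation}
For typical $\theta$, take $u_i=-(D/\sqrt n)\sin(\theta_i-\alpha_i)$, so that $\|u\|\le D$. Since $D\le\sqrt n$, Taylor's theorem gives
\[
\cos(\theta_i+u_i-\alpha_i)\ge\cos(\theta_i-\alpha_i)+\frac{D}{2\sqrt n}\sin^2(\theta_i-\alpha_i).
\]
Thus $\mu(\theta+u)\ge\mu(\theta)+D/12\ge D/24+D/48$. Consequently $V(\theta)\le0.02$ and $V(\theta+u)\ge0.98$.

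By averaging, we may fix the learner's randomness so that it succeeds with probability at least $1/2$ over $w$.

(a) Run the learner with all rewards set to zero. This produces at most $N$ fixed actions and a fixed output. Each of these actions earns reward $1$ with probability at most $e^{-D^2/2304}$ over $w$. If none does, the true run has the same output, and the learner fails whenever that output is typical. By \eqref{eq:typ}, $1/2\le(N+3)e^{-D^2/2304}$.

(b) By \eqref{eq:typ}, the origin is typical with probability at least $0.99$. In that case success requires $V(\theta)\ge0.48>e^{-1}$. This forces $\mu(\theta)\ge D/24-2$, and so $\mu(\theta)-\mu(0)\ge D/96$. For fixed $\theta$ with $\|\theta\|\le D$, this difference is a sum of random signs whose squared coefficients add up to at most $D^2/(4n)$. It reaches $D/96$ with probability at most $e^{-n/4608}$. The rewards are binary, so there are at most $2^N$ possible outputs. Therefore $0.49\le2^Ne^{-n/4608}$.

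Both claims follow for small $c$ and large $D_0$.\qed

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:frob}}

List the $nH$ decisions $j=(h,i)$ of an episode in lexicographic order. We allow each decision to use its own policy $\pi_j$. We first prove a Bessel inequality, which is needed again for Lemma~\ref{lem:probe}.

\begin{lemma}\label{lem:bessel}
For each decision $j=(h,i)$, let $X_j(s,a)$ take values in a complex Hilbert space $E_j$, with $\|X_j(s,a)\|\le1$ and $\sum_a\pi_j(a|s)X_j(s,a)=0$ for all $s$. Put $\Phi=\bigotimes_j(1,X_j(s^h,a_i^h))\in\bigotimes_j(\mathbb{C}\oplus E_j)$. Then $\|\E[R\,\Phi]\|\le1$.
\end{lemma}

\begin{proof}
Each $X_j$ takes finitely many values, so we may assume that $E_j$ is finite dimensional and fix an orthonormal basis. Let $\Phi_j$ be the product of the first $j$ factors, and let $A\cdot\Phi_j$ be the sum of the products of corresponding entries. We claim that $\E|A\cdot\Phi_j|^2\le\|A\|^2$ for every deterministic tensor $A$. This is trivial for $j=0$. Slicing $A$ along its last factor gives
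\[
A\cdot\Phi_j=A_0\cdot\Phi_{j-1}+\sum_{l\ge1}(A_l\cdot\Phi_{j-1})X_{j,l}.
\]
Given the states up to step $h$ and all earlier decisions, $a_i^h$ has law $\pi_j(\cdot|s^h)$. So the sum over $l\ge1$ has conditional mean zero, and its squared modulus is at most $\sum_{l\ge1}|A_l\cdot\Phi_{j-1}|^2$. By induction,
\[
\E|A\cdot\Phi_j|^2\le\sum_{l\ge0}\E|A_l\cdot\Phi_{j-1}|^2\le\sum_{l\ge0}\|A_l\|^2=\|A\|^2 .
\]
Since $|R|\le1$, the Cauchy--Schwarz inequality gives $|A\cdot\E[R\Phi]|\le\|A\|$ for all $A$.
\end{proof}

By Fa\`a di Bruno's formula, $\nabla^l\pi/\pi$ is a sum, over the partitions $\mathcal{P}$ of $l$ elements, of tensor products of derivatives of $\log\pi$. Counting permutations by their cycles gives $\sum_{\mathcal{P}}\prod_{I\in\mathcal{P}}(|I|-1)!=l!$. Assumption~\ref{ass} therefore implies
\begin{equation}\label{eq:ratio}
\|J_l\pi_{\theta_i}(a|s)\|_F\le\Lambda^l\pi_{\theta_i}(a|s).
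\end{equation}

Let $\widetilde V$ be the value as a function of $nH$ separate parameters, one for each decision. Let $Y_j^l=J_l\pi_j/\pi_j$, evaluated at the state and action of decision $j$. For $l\ge1$ it has mean zero under $\pi_j(\cdot|s)$. Fix $k\ge1$. By \eqref{eq:ratio}, the vector $X_j=\bigoplus_{l=1}^k(\sqrt2\Lambda)^{-l}Y_j^l$ has norm at most one. Apply Lemma~\ref{lem:bessel} and keep the components indexed by $\nu=(\nu_j)_j$ with $|\nu|=\sum_j\nu_j=k$:
\[
\sum_{|\nu|=k}\Big\|\E\Big[R\bigotimes_jY_j^{\nu_j}\Big]\Big\|_F^2\le(2\Lambda^2)^k .
\]
Differentiating $\widetilde V$ exactly $\nu_j$ times in the $j$-th parameter, for each $j$, gives $\nu!\,\E[R\bigotimes_jY_j^{\nu_j}]$, where $\nu!=\prod_j\nu_j!\le k!$. This block occurs $k!/\nu!$ times in $\nabla^k\widetilde V$. Hence $\|\nabla^k\widetilde V\|_F^2\le(k!)^2(2\Lambda^2)^k$.

Finally, $V$ is $\widetilde V$ composed with the linear map that repeats $\theta$ over the $H$ steps. This map has norm $\sqrt H$, so $\|J_kV\|_F\le(\Lambda\sqrt{2H})^k$. The case $k=0$ is $|V|\le1$.\qed

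\subsection{Proof of Lemma~\ref{lem:sum}}

Let $F(s)=f(\theta+su)$. For real $s$ we have $|F^{(k)}(s)|/k!\le\rho^k$. So $F$ extends holomorphically to the strip $|\operatorname{Im}s|<1/\rho$, and $|F|\le2$ when $|\operatorname{Im}s|\le1/(2\rho)$. The function $\chi(w)=\operatorname{artanh}(w)/(2\rho)$ maps the unit disk into this smaller strip. It has nonnegative Taylor coefficients, with $\chi(0)=0$ and $\chi(w_0)=1$ at $w_0=\tanh(2\rho)$.

Define $c_k$ as the degree $q$ Taylor polynomial of $\chi^k$ evaluated at $w_0$. Then $0\le c_k\le\chi(w_0)^k=1$, and $\cT f(\theta;u)$ is the degree $q$ Taylor polynomial of $F\circ\chi$ evaluated at $w_0$. By Cauchy's estimates, the coefficients of $F\circ\chi$ are at most $2$ in modulus. Since $1-w_0\ge e^{-4\rho}$,
\[
|F(1)-\cT f(\theta;u)|\le\frac{2w_0^{q+1}}{1-w_0}\le2e^{4\rho}\exp(-qe^{-4\rho})\le\delta .
\]
This proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:pert}}

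We have $\E J_kf(\theta+\sigma Z)=J_kf_\sigma(\theta)$ and $\nabla J_kf=(k+1)J_{k+1}f$. Applying (G3) to each entry and summing gives
\[
\E\|J_kf(\theta+\sigma Z)-J_kf_\sigma(\theta)\|_F^2\le\sigma^2(k+1)^2 .
\]
Since $\|u^{\otimes k}\|_F\le\rho^k$ and $c_k\in[0,1]$, the expected supremum is at most $\sigma\sum_{k\le q}(k+1)\rho^k\le\sigma(q+1)^2\bar\rho^q$.\qed

\subsection{Proof of Lemma~\ref{lem:poly}}

Let $P(u)=\cT V_{\sigma_t}(\theta^t;u)$, and define
\[
e_1(z)=\sup_{\|u\|\le\rho}|\cT V_{\sigma_{t+1}}(\theta^t+\eta z;u)-P(u)|,\qquad
e_2(z)=\sup_{\|u\|\le\rho}|\tilde\phi(z+u/\eta)-P(u)| .
\]
Lemma~\ref{lem:pert} gives $\E e_1(Z)\le\kappa$. To bound $e_2$, expand the polynomial $\Pi_k\phi$ around $z$:
\[
\Pi_k\phi(z+u/\eta)=\sum_{l=0}^k\frac{\ip{\nabla^l\Pi_k\phi(z)}{u^{\otimes l}}}{l!\,\eta^l}.
\]
By \eqref{eq:herm}, the term $l=k$ equals $\ip{J_kV_{\sigma_t}(\theta^t)}{u^{\otimes k}}$. These terms, weighted by $c_k$, add up to $P(u)$. For $l<k$, (G1) and \eqref{eq:herm} give $\E\|\nabla^l\Pi_k\phi(Z)\|_F\le k!\,\eta^k$. So the expected supremum of the $l$-th term is at most
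\[
\frac{k!}{l!}\eta^{k-l}\rho^l\le(q\eta)^{k-l}\bar\rho^q\le q\eta\bar\rho^q .
\]
Summing over $l<k\le q$ gives $\E e_2(Z)\le\kappa$.

By Markov's inequality, the closed set $\mathcal{G}=\{z:e_1(z)+e_2(z)\le4\kappa\}$ has Gaussian measure at least $1/2$. Any point within distance $\rho/\eta$ of $\mathcal{G}$ has the form $z+u/\eta$ with $z\in\mathcal{G}$ and $\|u\|\le\rho$. At such a point, Lemma~\ref{lem:sum} gives
\[
|\phi(z+u/\eta)-\tilde\phi(z+u/\eta)|\le\delta+e_1(z)+e_2(z)\le2\delta .
\]
Since $\rho/\eta=2\sqrt m$, the claim follows from (G4).\qed

\subsection{Proof of Lemma~\ref{lem:probe}}

\paragraph{The clipping error of one decision.} Fix $i,\vartheta,s,a$, and let $g_{a,k}$ be the $k$-th term of \eqref{eq:g}. By (G1), \eqref{eq:ratio} and $\Lambda\sqrt H=1/\sqrt2$, we have $\|g_{a,k}\|_{L^2}\le(b/\sqrt2)^k\sqrt{k!}$. Put $p=Q/k\ge1$. Then (G5) and $k!\le k^k$ give
\[
\|g_{a,k}\|_{L^{2p}}\le(b\sqrt{pk})^k=24^{-k}.
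\]
In particular $\|g_a\|_{L^2}\le1/2$. Let $\beta_k=2^{-k-2}\ge8^{-k}$. Since $\sum_{k\ge1}\beta_k=1/4$,
\[
|g_a-g_a^{\rm cl}|\le\sum_{k=1}^q(|g_{a,k}|-\beta_k)_+\le\sum_{k=1}^q\beta_k\big(|g_{a,k}|/\beta_k\big)^{Q/k}.
\]
The $k$-th term has $L^2$ norm at most $\beta_k3^{-Q}$. Both centerings leave $g_a$ unchanged. The first is a contraction of $L^2$, and the second at most doubles the largest norm over $a$. Therefore
\begin{equation}\label{eq:clip}
\|\tilde g_a-g_a\|_{L^2}\le3^{-Q}/2 .
\end{equation}

\paragraph{The errors do not accumulate over the team.} Fix $\vartheta=(\vartheta_1,\dots,\vartheta_n)$. For a decision $j=(h,i)$, let $g_j$ and $\tilde g_j$ be the functions associated with $(\vartheta_i,s^h,a_i^h)$. For $w\in\mathbb{C}$, define the following function of all the variables $z_i^h$:
\[
F_w=\E_{\tau\sim p(\cdot|\vartheta)}\Big[R(\tau)\prod_{j=(h,i)}\big(1+g_j(z_i^h)+w(\tilde g_j-g_j)(z_i^h)\big)\Big].
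\]
The product for $w=1$ is the likelihood ratio of the probing policies. Hence $F_1$ is their expected return given the $z_i^h$.

Give the $z_i^h$ independent standard Gaussian laws. The resulting $L^2$ space is $\bigotimes_j(\mathbb{C}\oplus E_j)$, where $E_j$ consists of the mean zero functions of $z_i^h$. For $|w|\le3^Q$, the vectors $X_j=g_j+w(\tilde g_j-g_j)\in E_j$ satisfy the hypotheses of Lemma~\ref{lem:bessel}, by \eqref{eq:clip}. So $\|F_w\|_{L^2}\le1$ on this disk. The map $w\mapsto F_w-F_0$ is a polynomial that vanishes at zero and has norm at most $2$ on the disk. The Schwarz lemma, applied to each linear functional, yields
\begin{equation}\label{eq:schwarz}
\|F_1-F_0\|_{L^2}\le2\cdot3^{-Q}.
\end{equation}

\paragraph{The Hermite components.} For a function $F$ of the $z_i^h$, let $\mathcal{C}F(z)$ be its expectation over the $\omega_i^h$ when $z_i^h=z_i/\sqrt H+\omega_i^h-\bar\omega_i$. If $z$ is standard Gaussian, a covariance computation shows that the $z_i^h$ are independent standard Gaussians. Thus $\mathcal{C}$ is a contraction between the $L^2$ spaces.

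Shifting $z$ by $v$ shifts each $z_i^h$ by $v_i/\sqrt H$. By (G1) and \eqref{eq:g}, $1+\E g_j(Z+v_i/\sqrt H)$ is the degree $q$ Taylor polynomial in $v_i$ of $\pi_{\vartheta_i+bv_i}(a_i^h|s^h)/\pi_{\vartheta_i}(a_i^h|s^h)$. Therefore the polynomial $v\mapsto\E\,\mathcal{C}F_0(Z+v)$ agrees with $V(\vartheta+bv)$ up to order $q$. By (G1) again,
\[
\Pi_k\mathcal{C}F_0=b^k\ip{J_kV(\vartheta)}{\He_k},\qquad k\le q .
\]
By \eqref{eq:schwarz}, $\Pi_k\mathcal{C}F_1$ is within $2\cdot3^{-Q}$ of this function in $L^2$. Since $\psi$ is the average of $\mathcal{C}F_1$ over $\vartheta\sim N(\theta^t,\sigma_t^2I)$, the claim follows from \eqref{eq:herm}.\qed

\subsection{Proof of Lemma~\ref{lem:sketch}}

The vectors $Z_x$ and $Z_{x'}$ have cross-covariance $(\ip{x}{x'}/m)I$. Draw $j$ indices independently and uniformly from $\{1,\dots,m\}$, and let $I_j$ be the set of those drawn an odd number of times. Then $(\ip{x}{x'}/m)^j=\E\prod_{l\in I_j}x_lx'_l$. Taking Fourier coefficients in (G2) gives
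\[
\E\sum_{|I|=k}\widehat{f^\Xi}(I)^2=\sum_{j\ge0}p_j(k)\|\Pi_jf\|_{L^2}^2,\qquad p_j(k)=\PP(|I_j|=k).
\]
For $j<k$ we have $p_j(k)=0$. Conditioning on the first $j-1$ draws gives $p_j(k)\le p_{j-1}(k-1)+(k+1)/m$ for $j\ge1$, with $p_{j-1}(-1)=0$. For $j>k$, applying this $k+1$ times yields $p_j(k)\le(k+1)^2/m$. So the last display is at most $\|f\|_{L^2}^2$, and also at most $\|\Pi_kf\|_{L^2}^2+(k+1)^2m^{-1}\|f-\Pi_kf\|_{L^2}^2$. The lemma follows from $\|F^{=k}\|_\infty^2\le\binom mk\sum_{|I|=k}\widehat F(I)^2$ and Jensen's inequality.\qed

\subsection{Proof of Lemma~\ref{lem:ascent}}

\paragraph{Part (a).} Given $\Xi$, the episodes of the round are independent and identically distributed, and $\E[y\,|\,x',\Xi]=\psi^\Xi(x')$. Thus $yK(x,x')$ has conditional mean
\[
M(x)=\sum_{k=0}^qc_k(\eta/b)^k(\psi^\Xi)^{=k}(x).
\]
Its second moment is at most $\sum_{k\le q}\binom mk(\eta/b)^{2k}\le\Gamma^2$, by \eqref{eq:ineq}. By Chebyshev's inequality, a group average is within $\delta$ of $M(x)$ with probability at least $3/4$. By Hoeffding's inequality, the median is farther than $\delta$ from $M(x)$ with probability at most $e^{-2m}$. Take a union bound over the $2^m$ values of $x$, here and in Lemma~\ref{lem:poly}:
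\begin{equation}\label{eq:two}
\PP(\|\widehat M-M\|_\infty>\delta)\le e^{-m},\qquad\PP(\|\tilde\phi^\Xi-\phi^\Xi\|_\infty>2\delta)\le e^{-m}.
\end{equation}

It remains to compare $M$ with $\tilde\phi^\Xi$. Let $f_k=\psi-(b/\eta)^k\Pi_k\phi$. The function $(\Pi_k\phi)^\Xi$ has degree at most $k$ in $x$, so
\[
M-\tilde\phi^\Xi=\sum_{k=0}^qc_k(\eta/b)^k(f_k^\Xi)^{=k}-\sum_{l<k\le q}c_k\big((\Pi_k\phi)^\Xi\big)^{=l}.
\]
We have $\|f_k-\Pi_kf_k\|_{L^2}=\|\psi-\Pi_k\psi\|_{L^2}\le1$. Lemmas~\ref{lem:probe} and~\ref{lem:sketch} therefore give
\begin{equation}\label{eq:level}
\E\|(f_k^\Xi)^{=k}\|_\infty\le\sqrt{\frac{m^k}{k!}}\Big(2\cdot3^{-Q}+\frac{k+1}{\sqrt m}\Big).
\end{equation}
By \eqref{eq:ineq}, the first sum has expected supremum norm at most $2\cdot3^{-Q}\Gamma+\Gamma/\sqrt m\le2\delta^3$. By Lemma~\ref{lem:sketch} and \eqref{eq:herm}, each term of the second sum has expected supremum norm at most
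\[
(\eta\sqrt m)^l\sqrt{k!/l!}\;\eta^{k-l}\le q\eta\bar\rho^q ,
\]
and these bounds add up to at most $\kappa$. Hence $\PP(\|M-\tilde\phi^\Xi\|_\infty>\delta)\le3\delta^2$. With \eqref{eq:two} and $2e^{-m}\le\delta^2$, part (a) fails with probability at most $4\delta^2$.

\paragraph{Part (b).} Let $u$ attain the maximum, and write $u=\|u\|v$ with $\|v\|=1$. Let $\xi_1,\dots,\xi_m$ be the columns of $\Xi$, and let $a_0=\E|\ip{\xi_1}{v}|\ge1/2$. For the analysis only, draw independent signs $s_l$ with mean $\|u\|/(2Da_0)\in[0,1]$, and set $x_l=s_l\operatorname{sign}\ip{\xi_l}{v}$. Then
\[
\zeta:=\ip{Z_x}{v}=m^{-1/2}\sum_ls_l|\ip{\xi_l}{v}|
\]
satisfies $\eta\E\zeta=\|u\|$ and $\operatorname{Var}\zeta\le1$.

The signs $x_l$ are independent of the components of the $\xi_l$ orthogonal to $v$. So $Z_x-\zeta v$ is standard Gaussian on $v^\perp$. With an independent $\zeta'\sim N(0,1)$, the vector $Z=Z_x-\zeta v+\zeta'v$ is standard Gaussian, and
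\[
\eta Z_x=u+\eta Z+\eta(\zeta-\E\zeta-\zeta')v .
\]
The function $V_{\sigma_{t+1}}$ is $1$-Lipschitz. By \eqref{eq:heat} and (G3),
\[
\E|\phi(Z_x)-V_{\sigma_t}(\theta^t+u)|\le\sqrt2\eta+\eta\le\delta^3 .
\]
The maximum of $\phi^\Xi$ is at least $\phi(Z_x)$, so part (b) fails with probability at most $\delta^2$.

\paragraph{Part (c).} Given $\Xi$, the average $\bar y$ has mean $(\psi^\Xi)^{=0}$ and variance at most $1/m$. Since $\Pi_0\phi=V_{\sigma_t}(\theta^t)$, inequality \eqref{eq:level} with $k=0$ gives
\[
\E|\bar y-V_{\sigma_t}(\theta^t)|\le2/\sqrt m+2\cdot3^{-Q}\le3\delta^3/\Gamma\le\delta^3 .
\]
So part (c) fails with probability at most $\delta^2$. Adding the three failure probabilities completes the proof.\qed

\section{Conclusions}\label{sec:concl}

For analytic policy classes, a team of any size can find a policy that is $\epsilon$-optimal in a ball of any fixed radius around itself from $\mathrm{poly}(1/\epsilon)$ episodes. The reason is that independent action choices bound all derivatives of the team value in Frobenius norm, which lets a random sketch of fixed size capture the landscape on the ball.

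Three questions remain open. The first is the true dependence on the radius, which lies between a single and a double exponential. The second is whether a polynomial bound is possible when all training episodes must use policies from the given class. The third is to find natural classes of games in which the maximization over sign vectors can also be done in polynomial time.

\end{document}
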